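\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\mT}{\mathcal T}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Kurdyka--{\L}ojasiewicz Exponents of Definable Multiblock Problems\\ Decouple for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

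\begin{abstract}
The known convergence rates of nonconvex ADMM depend on a Kurdyka--{\L}ojasiewicz (K{\L}) exponent that is rarely available, because coupling well-behaved blocks can make the exponent arbitrarily bad. We show that this happens only for exceptional data. Consider a lower semicontinuous objective and a $C^1$ equality constraint, both definable in an o-minimal structure (for example, semialgebraic). For almost every right-hand side, the multiplier satisfies a Lipschitz error bound near every critical point, and the best K{\L} exponent in $[1/2,1]$ of the augmented Lagrangian equals that of the ordinary Lagrangian with the multiplier frozen. For a separable problem, this is the largest exponent of a single block. The objective is not perturbed, and critical points need not be isolated or minimizing.

As a consequence, for almost every data matrix, nonnegative matrix factorization (NMF) of any rank, with or without Frobenius regularization, has exponent $1/2$ at all critical points. The same holds for least squares low-rank representation with fixed dictionaries and definable nondecreasing concave penalties. On these problems, bounded sequences of the inertial ADMM of Hien, Phan and Gillis converge linearly under the hypotheses of their global convergence theorem. Some data must be excluded: we construct regularized NMF instances of size polynomial in $\nu$ whose exponent at a global minimizer is at least $1-2^{-\nu-1}$.
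\end{abstract}

\section{Introduction}

This paper concerns the speed of splitting methods on the linearly constrained problem
\begin{equation}\label{model}
\min_{x,y}\; F(x_1,\dots,x_s)+h(y)\quad\text{such that}\quad \sum_{i=1}^s\mA_ix_i+\mB y=b .
\end{equation}
Here $F$ is proper and lower semicontinuous (lsc), $h$ is differentiable, $\mA_i$ and $\mB$ are linear maps, and $b\in\R^m$. Neither function has to be convex. The standard analysis gives a linear rate when the augmented Lagrangian has K{\L} exponent $1/2$ at the limit, and a sublinear rate that deteriorates as the exponent tends to $1$. For definable $F$ and $h$ and almost every $b$, we determine this exponent from $F$ and $h$ taken separately.

\paragraph{Notation.} All norms are Euclidean or Frobenius unless indicated. We write $\partial$ for the limiting subdifferential, $\Phi'$ for the Jacobian of a map $\Phi$, and $\sigma(X)$ for the vector of singular values of $X$. The letter $C$ denotes positive constants that may change from line to line. \emph{Definable} refers to a fixed o-minimal structure on the real field; see Appendix~\ref{app:pre}. The reader may think of semialgebraic functions, or of functions built from these with $\exp$ and $\log$. A set is \emph{thin} if it is definable and has empty interior. Thin sets are nowhere dense and have Lebesgue measure zero.

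\subsection{Low-rank representation and nonnegative matrix factorization}

Hien, Phan and Gillis \cite{HPG} illustrate Problem~\eqref{model} with two models for a data matrix $D$. The first is the low-rank representation problem
\begin{equation}\label{LRR}
\min_{X,Y,Z}\; \sum_i r_1(\sigma_i(X))+r_2(Y)+r_3(Z)\quad\text{such that}\quad A_1X+YA_2+Z=D,
\end{equation}
where $r_1$ is concave and nondecreasing, $r_2$ is a regularizer, $r_3$ is a loss, and $A_1,A_2$ are dictionaries. Robust principal component analysis is a special case. The second is NMF,
\begin{equation}\label{NMF}
\min_{W\ge0,\;H\ge0}\; \tfrac12\|D-WH\|^2+c_1\|W\|^2+c_2\|H\|^2 ,
\end{equation}
where $W$ has $r$ columns. They take $c_1,c_2>0$, and we also allow zero weights.

Degenerate critical points cannot be removed from \eqref{NMF} by perturbing $D$. If $(p,q^T)$ is a nonzero critical point for rank one, then $(pa^T,aq^T)$ is critical for rank $r$ for every nonnegative unit vector $a\in\R^r$. A theory that covers NMF must therefore allow continua of critical points.

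\subsection{Motivation and related works}

The inertial ADMM (iADMM) of \cite{HPG} combines block majorization-minimization with extrapolation. Its authors prove convergence of bounded sequences and explain, following Attouch and Bolte \cite{AB}, how the rate depends on the K{\L} exponent. They leave the value of the exponent open. Their analysis thus does not decide whether iADMM converges linearly on either model.

\paragraph{Calculus of exponents.} Li and Pong \cite{LP} give rules for separable sums, finite minima and certain compositions, and obtain the exponent $1/2$ for many piecewise linear-quadratic models. Yu, Li and Pong \cite{YLP} treat inf-projections. No such rule holds for all linearly coupled sums. Sturm's example \cite{Sturm} shows that intersecting the semidefinite cone with a subspace can give arbitrarily weak error bounds. Accordingly, the results for the nuclear norm in \cite{ZS,YLP} assume strict complementarity.

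\paragraph{Factorization models.} Tao, Pan and Bi \cite{TPB} study Frobenius-regularized factorization under assumptions on the sampling. Josz and Ouyang \cite{JO} use composition and symmetry to compute exponents at global minimizers of matrix factorization and related problems. Elhishi, Roux and d'Aspremont \cite{ERA} find worst-case exponents for deep factorization. These results concern factors without sign constraints. Shitov \cite{Shitov} proves that solution sets of exact, unregularized NMF can be arbitrarily complicated. We know of no earlier result giving the generic exponent of \eqref{NMF}, or showing that its exponent can approach $1$ despite regularization.

\paragraph{Generic problems.} The closest work is that of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, which continues that of Spingarn and Rockafellar \cite{SR}. They show that semialgebraic problems have finitely many, nondegenerate critical points after a generic shift of the constraint \emph{and} the addition of a generic linear term to the objective. That term changes the model. For instance, it destroys the continua described above, so the conclusion does not apply to \eqref{NMF}. Shifting only the constraints is known to give constraint qualifications \cite{BHP}. In convex problems such a shift is also a linear perturbation of the dual, which offers a route to strict complementarity. This route is not available for nonconvex problems.

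\subsection{Contribution and Organization}

We keep the objective fixed, assume that it is definable, and vary only the right-hand side.
\begin{itemize}
\item Outside a thin set of right-hand sides, the error in the multiplier is locally at most a constant times the first-order residual (Theorem~\ref{thm:eb}).
\item For almost every right-hand side, coupling has no effect on K{\L} exponents in the range $[1/2,1]$ (Theorem~\ref{thm:exp}). If $F$ is block separable, this is an exact sum rule for Problem~\eqref{model}.
\item Outside a thin set of data, the exponent is $1/2$ at every critical point of \eqref{NMF}, and more generally of any least squares problem with a quadratic model and a piecewise quadratic regularizer (Theorem~\ref{thm:quad}). The same is true of \eqref{LRR} with the penalties considered in \cite{HPG}, provided that the dictionaries are fixed independently of $D$ (Corollary~\ref{cor:LRR}). Under the hypotheses of \cite[Theorem~2]{HPG}, bounded iADMM sequences then converge linearly.
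\item For exceptional data, the exponent at a global minimizer can be arbitrarily close to $1$, both for \eqref{NMF} with $c_1,c_2>0$ and for convex instances of \eqref{LRR} (Theorem~\ref{thm:worst}).
\end{itemize}
The constants in our bounds depend on the data and on the critical point, and we do not estimate them.

Section~\ref{sec:main} states the general results and Section~\ref{sec:appl} applies them to the two models. Section~\ref{sec:concl} concludes. Background material is in Appendix~\ref{app:pre} and the proofs are in Appendix~\ref{app:proofs}.

\section{A decoupling principle for K{\L} exponents}\label{sec:main}

To include factorization models we allow a nonlinear constraint, and consider
\begin{equation}\label{general}
\min_z\; G(z)\quad\text{such that}\quad\Phi(z)=b .
\end{equation}
Problem~\eqref{model} corresponds to $z=(x,y)$, $G=F+h$ and a linear $\Phi$. The following assumption holds throughout this section.

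\begin{assumption}\label{ass}
The function $G:\R^n\to\R\cup\{+\infty\}$ is proper, lsc and definable. The map $\Phi:\R^n\to\R^m$ is $C^1$ and definable.
\end{assumption}

\subsection{Description of the setting}

We say that $z$ is \emph{$f$-close} to $\bar z$ if $\|z-\bar z\|+|f(z)-f(\bar z)|$ is less than a sufficiently small positive constant.

\begin{definition}[K{\L} exponent]\label{def:KL}
A proper lsc function $f$ \emph{has exponent} $\theta\in[1/2,1)$ at $\bar z\in\dom f$ if there is $C$ such that
\begin{equation}\label{KL}
f(z)-f(\bar z)\le C\|v\|^{1/\theta}\quad\text{for all $z$ that are $f$-close to $\bar z$ and all } v\in\partial f(z).
\end{equation}
The \emph{best exponent} $\vartheta(f;\bar z)\in[1/2,1]$ is the infimum of these $\theta$, and is $1$ if there is none.
\end{definition}

This is the K{\L} property with a desingularizing function proportional to $t^{1-\theta}$. The left side of \eqref{KL} is bounded, so only small $v$ matter. Hence exponent $\theta$ implies every larger exponent, and every exponent holds at a noncritical point.

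Fix $\beta\ge0$. The augmented Lagrangian, the Lagrangian with a frozen multiplier and the first-order residual are
\begin{align*}
\mL(z,\omega)&=G(z)+\ip{\omega}{\Phi(z)-b}+\tfrac\beta2\|\Phi(z)-b\|^2,\\
L_\omega(z)&=G(z)+\ip{\omega}{\Phi(z)},\\
R(z,\omega)&=\dist(0,\partial L_\omega(z))+\|\Phi(z)-b\|.
\end{align*}
With $e=\Phi(z)-b$, we have
\begin{equation}\label{subdiff}
\partial L_\omega(z)=\partial G(z)+\Phi'(z)^*\omega,\qquad
\partial\mL(z,\omega)=\big(\partial L_\omega(z)+\beta\Phi'(z)^*e\big)\times\{e\}.
\end{equation}
Thus $\dist(0,\partial\mL)$ and $R$ are within constant factors of each other on bounded sets. The critical points of $\mL$ are the zeros of $R$, which we call \emph{KKT pairs}.

\subsection{Error bound and exponent analysis}

\begin{theorem}[Error bound for the multiplier]\label{thm:eb}
Under Assumption~\ref{ass} there is a closed thin set $\mathcal N\subset\R^m$ with the following property. For every $b\notin\mathcal N$ and every KKT pair $(z^*,\omega^*)$, there is $C$ such that
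\begin{equation}\label{EB}
\|\omega-\omega^*\|\le C\,R(z,\omega)
\end{equation}
whenever $z$ is $G$-close to $z^*$ and $\omega$ is close to $\omega^*$.
\end{theorem}

Classical error bounds control the primal and dual errors together and require second-order conditions \cite{IS}. They force $z^*$ to be locally unique. Inequality~\eqref{EB} holds however degenerate $z^*$ is.

The idea of the proof is the following. If \eqref{EB} failed for an open set of right-hand sides, there would be a family of approximate KKT pairs along which the multiplier moves by $t$ while the value of the Lagrangian moves by $o(t)$. In a definable family, an estimate $o(t)$ can be differentiated with respect to $b$ at almost every $b$. The derivative of the value is minus the multiplier, so the multiplier moves by $o(t)$ as well. The differentiation step is borrowed from existence proofs for regular stratifications; see Loi \cite{Loi}.

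\begin{theorem}[Decoupling]\label{thm:exp}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] Let $b\notin\mathcal N$ and let $(z^*,\omega^*)$ be a KKT pair. If $L_{\omega^*}$ has exponent $\theta\in[1/2,1)$ at $z^*$, then $\mL$ has exponent $\theta$ at $(z^*,\omega^*)$.
\item[(ii)] For almost every $b$, all KKT pairs satisfy $\vartheta(\mL;z^*,\omega^*)=\vartheta(L_{\omega^*};z^*)$.
\item[(iii)] In Problem~\eqref{model}, let $F(x)=\sum_ig_i(x_i)$, where the $g_i$ and $h$ are proper, lsc and definable. For almost every $b$, all KKT pairs satisfy
\begin{equation}\label{sumrule}
\vartheta(\mL;x^*,y^*,\omega^*)=\max\Big\{\max_i\vartheta\big(g_i+\ip{\mA_i^*\omega^*}{\cdot};x_i^*\big),\;\vartheta\big(h+\ip{\mB^*\omega^*}{\cdot};y^*\big)\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
A generic $b$ does not by itself give the exponent $1/2$. Minimizing $x_1^4+y^2/2$ subject to $x_1+x_2+y=b$ gives $\omega^*=0$ and best exponent $3/4$ for every $b$. Formula~\eqref{sumrule} says that any exponent above $1/2$ that persists for generic $b$ is already present in a single block.
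\end{remark}

When the last block can be eliminated, these results pass to the unconstrained objective. The next elementary statement holds for every $b$.

\begin{proposition}\label{prop:elim}
Let $G(x,y)=F(x)+h(y)$ and $\Phi(x,y)=\Phi_0(x)+\mB y$, where $\mB$ is invertible and $\nabla h$ is Lipschitz. Put
\[
y(x)=\mB^{-1}(b-\Phi_0(x)),\qquad \omega(x)=-(\mB^*)^{-1}\nabla h(y(x)),\qquad \Psi(x)=F(x)+h(y(x)).
\]
Then $x\mapsto(x,y(x),\omega(x))$ is a bijection between the critical points of $\Psi$ and those of $\mL$. At corresponding points, $\Psi$ and $\mL$ have the same exponents in $[1/2,1)$.
\end{proposition}

Theorem~\ref{thm:exp} singles out the following class of blocks.

\begin{definition}
The class $\mT$ consists of the proper lsc functions $g$ such that, for every vector $a$, the function $g-\ip a\cdot$ has exponent $1/2$ at every point of its domain.
\end{definition}

We call a proper lsc function \emph{piecewise quadratic} if its domain is a finite union of relatively open polyhedra, on each of which it is a polynomial of degree at most two. It may be nonconvex and discontinuous. Examples are the $\ell_0$, $\ell_1$, SCAD and MCP penalties and the indicators of polyhedra.

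\begin{proposition}\label{prop:T}
The class $\mT$ is closed under separable sums and invertible linear changes of variables. It contains
\begin{itemize}
\item[(i)] all piecewise quadratic functions;
\item[(ii)] the function $t\mapsto\phi(|t|)$, for every concave nondecreasing $\phi:[0,\infty)\to\R$;
\item[(iii)] the function $X\mapsto\psi(\sigma(X))$, for every $\psi\in\mT$ invariant under signed permutations.
\end{itemize}
\end{proposition}

The rule for separable sums and part (i) are essentially in \cite{LP}. A convex counterpart of (iii), for quadratic growth, is due to Cui, Ding and Zhao \cite{CDZ}. By the proposition, $\mT$ contains the nuclear norm, the rank, the Schatten penalties $\sum_i\sigma_i(X)^p$ with $0<p<1$, and the indicators of Stiefel manifolds and of the matrices of rank at most $r$. Applying (iii) to matrices with one column shows that it also contains the group penalties $\sum_i\phi(\|Y_i\|)$.

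\subsection{Convergence analysis}

We use only the following properties of an algorithm.

\begin{definition}\label{def:desc}
A sequence $w^k$ is an \emph{inertial descent sequence} for a proper lsc function $f$ if it converges to a critical point $w^*$, if $f(w^k)\to f(w^*)$, and if there are a summable sequence $d_k\ge0$ and constants $\rho\in[0,1)$ and $C$ such that, for all large $k$,
\begin{align}
f(w^{k+1})+d_{k+1}^2&\le f(w^k)+\rho\,d_k^2,\label{dec}\\
\dist(0,\partial f(w^{k+1}))+\|w^{k+1}-w^k\|&\le C(d_{k+1}+d_k).\label{rel}
\end{align}
\end{definition}

Each iteration of iADMM updates $x_1,\dots,x_s$ in turn by minimizing a surrogate of $\mL$ whose penalty term is linearized at an extrapolated point. It then takes a linearized step in $y$ and a dual step of length $\alpha\beta$. We call a run \emph{admissible} if it is bounded and satisfies the hypotheses of \cite[Theorem~2]{HPG}. These include surjectivity of $\mB$, Lipschitz continuity of $\nabla h$, the choice $\alpha=1$, no extrapolation in $y$, and the conditions given there on the surrogates and parameters.

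We use the following result, established in the proof of \cite[Theorem~2]{HPG}. \emph{If $F$ and $h$ are definable, then every admissible run $w^k=(x^k,y^k,\omega^k)$ is an inertial descent sequence for $\mL$.} In the notation of that paper, $d_k^2=\mu\|\Delta y^k\|^2+\sum_i\eta_i\|\Delta x_i^k\|^2$ and $\rho=\max\{C_x,C_y\}$. Definability ensures that the auxiliary function in that proof has the K{\L} property \cite{BDLS}.

The next proposition is the standard rate argument of \cite{AB}.

\begin{proposition}\label{prop:rate}
Let $w^k\to w^*$ be an inertial descent sequence for $f$, and let $f$ have exponent $\theta$ at $w^*$. If $\theta=1/2$, then $w^k$ converges linearly, that is, $\|w^k-w^*\|=O(q^k)$ for some $q\in(0,1)$. If $\theta>1/2$, then $\|w^k-w^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.
\end{proposition}

\begin{theorem}[Rates of iADMM]\label{thm:rate}
Let $F$ and $h$ in Problem~\eqref{model} be definable and let $b\notin\mathcal N$. Every admissible run of iADMM, with limit $(x^*,y^*,\omega^*)$, has the following properties.
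\begin{itemize}
\item[(i)] The errors in the multiplier are summable: $\sum_k\|\omega^k-\omega^*\|<\infty$.
\item[(ii)] The rates of Proposition~\ref{prop:rate} hold with any exponent $\theta$ of $L_{\omega^*}$ at $(x^*,y^*)$.
\item[(iii)] If $F$ and $h$ belong to $\mT$, the run converges linearly.
\end{itemize}
\end{theorem}

Part (i) involves no exponent. It applies even when no rate is available for the primal iterates.

\section{Applications}\label{sec:appl}

\subsection{Low-rank representation}

By Proposition~\ref{prop:T}, the function $X\mapsto\sum_ir_1(\sigma_i(X))$ belongs to $\mT$. Theorems~\ref{thm:exp}(i) and~\ref{thm:rate} therefore give the following.

\begin{corollary}\label{cor:LRR}
In Problem~\eqref{LRR}, let $r_1,r_2,r_3$ be definable, with $r_1:[0,\infty)\to\R$ concave and nondecreasing and $r_2,r_3\in\mT$. Fix any matrices $A_1,A_2$. For all $D$ outside a thin set, $\mL$ has exponent $1/2$ at every critical point, and every admissible run of iADMM converges linearly.
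\end{corollary}

This covers $r_3=\frac12\|\cdot\|^2$ and the four regularizers considered in \cite{HPG}, namely positive multiples of
\[
\|Y\|_1,\qquad\|Y\|_*,\qquad\sum_i\|Y_i-Y_{i+1}\|,\qquad\sum_i\big(1-e^{-\eta\|Y_i\|}\big)\quad(\eta>0).
\]
For the third, take the differences and the last column as new variables.

In the latent model used in the experiments of \cite{HPG}, the dictionaries are computed from $D$. The corollary does not cover that case as it stands. It applies with probability one if, after the dictionaries are formed, the right-hand side is perturbed by arbitrarily small noise that has a density.

\subsection{NMF and other quadratic models}

For NMF we regard the product $WH$ as part of the constraint. Freezing the multiplier then replaces a quartic objective by a quadratic one.

\begin{theorem}\label{thm:quad}
Let $\Phi_0$ be a polynomial map of degree at most two and let $F$ be piecewise quadratic. For all $D$ outside a thin semialgebraic set, the function
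\[
\Psi(x)=F(x)+\tfrac12\|D-\Phi_0(x)\|^2
\]
has exponent $1/2$ at every critical point. In particular, this holds for Problem~\eqref{NMF}, for any fixed dimensions, rank $r$ and weights $c_1,c_2\ge0$.
\end{theorem}

The theorem also covers NMF with missing entries, sparsity penalties or simplex constraints. It covers phase retrieval from squared measurements, and factorized matrix sensing with an arbitrary measurement operator.

\begin{corollary}\label{cor:NMF}
Let $D$ lie outside the thin set that Theorem~\ref{thm:quad} gives for Problem~\eqref{NMF}.
\begin{itemize}
\item[(i)] Every admissible run of iADMM on the splitting of \cite{HPG}, with constraint $H-Y=0$ and $h(Y)=c_2\|Y\|^2$, converges linearly.
\item[(ii)] Suppose $c_1,c_2>0$. From every feasible starting point, the following methods converge linearly to a critical point: PALM \cite{BST}, alternating nonnegative least squares, and exact cyclic minimization over the columns of $W$ and the rows of $H$ (HALS).
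\end{itemize}
\end{corollary}

\subsection{Exceptional data}

On the exceptional set, the conclusion of Theorem~\ref{thm:exp} can fail by almost the largest possible margin. In both instances below, every frozen Lagrangian used above has exponent $1/2$.

\begin{theorem}\label{thm:worst}
Let $\nu\ge1$ be an integer. Each of the following problems has an instance with a global minimizer at which the best exponent is at least $1-2^{-\nu-1}$:
\begin{itemize}
\item[(i)] the convex problem $\min_{X,Y}\|X\|_*+\sum_j\|Y_j\|+\frac12\|D-A_1X-YA_2\|^2$, with $D$ square of order $\nu+2$;
\item[(ii)] Problem~\eqref{NMF} with any prescribed $c_1,c_2>0$, with a nonnegative square matrix $D$ of order $O(\nu^3)$ and rank parameter $r=O(\nu^2)$.
\end{itemize}
\end{theorem}

Hence no exponent below $1$ is valid for all instances of regularized NMF. The proof embeds Sturm's chain of inequalities \cite{Sturm} in the two models. For (ii), we choose $D$ so that \eqref{NMF} becomes the penalized form of symmetric NMF used in \cite{KYP}.

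\section{Conclusion}\label{sec:concl}

For definable problems and almost every right-hand side, the best K{\L} exponent in $[1/2,1]$ can be computed with the multiplier frozen, and hence block by block when the problem is separable. For almost all data, this gives linear convergence of admissible iADMM runs on NMF and on the low-rank representation models of Corollary~\ref{cor:LRR}. Three questions remain open. (i) Does the exponent $1/2$ persist for generic data when the dictionaries depend on $D$, or when $D$ has a prescribed zero pattern? (ii) How large is the constant in \eqref{EB} for randomly perturbed data? (iii) Can the exponent of NMF approach $1$ at a fixed rank?

\appendix
\begin{center}\textbf{APPENDIX}\end{center}

\section{Preliminaries of definable nonsmooth optimization}\label{app:pre}

A vector $v$ is a Fr\'echet subgradient of $f$ at $z$ if $f(z')\ge f(z)+\ip v{z'-z}+o(\|z'-z\|)$. The set $\partial f(z)$ consists of the limits of Fr\'echet subgradients at points $z^k$ with $(z^k,f(z^k))\to(z,f(z))$. Adding a $C^1$ function translates $\partial f$ by its gradient. The subdifferential of a separable sum of lsc functions is the product of their subdifferentials \cite[8.8 and 10.5]{RW}.

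An o-minimal structure is a family of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. Its members are called definable, as are the maps whose graphs it contains. We use the following standard facts; see \cite{DM} for (O1)--(O4).
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable sets is definable. In particular, so is the graph of $\partial G$.
\item[(O2)] A definable function on $(0,\tau)$ is continuous, and constant or strictly monotone, on some interval $(0,\tau')$.
\item[(O3)] A definable family of nonempty sets has a definable selection.
\item[(O4)] Closures and finite unions of thin sets are thin, and thin sets have measure zero. A definable map on an open set is $C^1$ outside a closed thin set. If $Z\subset\R^m\times\R$ is thin, then its fiber over $b$ is finite for all $b$ outside a thin set.
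\item[(O5)] (Projection formula \cite{BDLS}.) If $G$ is lsc and definable, then $\dom G$ is a finite disjoint union of definable $C^1$ manifolds $\mathcal M$ on which $G$ is $C^1$, such that each $\xi\in\partial G(z)$ with $z\in\mathcal M$ agrees on $T_z\mathcal M$ with the differential of $G|_{\mathcal M}$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Let $z$ and $\xi$ be definable maps on an open set $O$ with $\xi\in\partial G(z)$ everywhere. Outside a closed thin set, $z$ and $G\circ z$ are $C^1$ and $d(G\circ z)=\ip\xi{dz}$.
\end{lemma}

\begin{proof}
The interiors of the finitely many sets $z^{-1}(\mathcal M)$ given by (O5) cover $O$ up to a thin set. On each of them, $z$ is $C^1$ outside a thin set and its derivatives are tangent to $\mathcal M$. Now apply (O5).
\end{proof}

\begin{lemma}\label{lem:family}
Let $U\subset\R^m$ be an open ball.
\begin{itemize}
\item[(i)] Let $\tau:U\to(0,\infty)$ be definable and let $Z\subset\R^m\times\R$ be thin. There are a ball $U'\subset U$ and $\tau'>0$ such that $\tau\ge\tau'$ on $U'$ and $U'\times(0,\tau')$ does not meet $Z$.
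\item[(ii)] Let $\varphi:U\times(0,\tau')\to\R$ be definable and $C^1$, with $\lim_{t\downarrow0}\varphi(b,t)=0$ for all $b\in U$. Then $\lim_{t\downarrow0}\nabla_b\varphi(b,t)=0$ for all $b\in U$ outside a thin set.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On a smaller ball, the fibers of $Z$ are finite. The minimum of $\tau(b)$ and the positive elements of the fiber over $b$ is a positive definable function. By (O4) it is continuous, and bounded away from zero, on a still smaller ball.

(ii) Fix a coordinate $j$. By (O2), $\lambda(b)=\lim_{t\downarrow0}\partial_{b_j}\varphi(b,t)$ exists in $[-\infty,+\infty]$. The set $\{\lambda>0\}$ is the union of the definable sets
\[
B_k=\{b\in U:\ \partial_{b_j}\varphi(b,t)\ge1/k\ \text{ for all }0<t<\tau'/k\},\qquad k=1,2,\dots
\]
If $B_k$ contained a segment $[b,b+\eta e_j]$ with $\eta>0$, then $\varphi(b+\eta e_j,t)-\varphi(b,t)\ge\eta/k$ for all small $t$. This contradicts $\varphi\to0$. Hence each $B_k$ is thin. The definable set $\{\lambda>0\}$ therefore has measure zero, so it is thin. The same argument applies to $\{\lambda<0\}$.
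\end{proof}

\begin{lemma}\label{lem:sep}
Let $f(z)=\sum_if_i(z_i)$ with each $f_i$ proper and lsc. If each $f_i$ has exponent $\theta$ at $\bar z_i$, then $f$ has exponent $\theta$ at $\bar z$. The converse holds if $\bar z$ is critical.
\end{lemma}

\begin{proof}
By lower semicontinuity, if $z$ is $f$-close to $\bar z$, then each $z_i$ is $f_i$-close to $\bar z_i$. Add the inequalities \eqref{KL}. For the converse, fix $z_j=\bar z_j$ and $v_j=0$ for all $j\ne i$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $f$ be lsc, with minimum value $0$ attained at $\bar z$, and let it have exponent $\theta$ there. Then $\dist(z,\argmin f)\le Cf(z)^{1-\theta}$ for all $z$ that are $f$-close to $\bar z$.
\end{lemma}

\begin{proof}
This is the usual application of Ekeland's principle. Let $d=\dist(z,\argmin f)>0$. Applied to $f^{1-\theta}$, the principle gives $z'$ with $\|z'-z\|\le d/2$, $f(z')\le f(z)$ and $\dist(0,\partial(f^{1-\theta})(z'))\le2f(z)^{1-\theta}/d$. Since $f(z')>0$, the left side equals $(1-\theta)f(z')^{-\theta}\dist(0,\partial f(z'))$. By \eqref{KL}, this is bounded below by a positive constant.
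\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:eb}}

Call $b$ \emph{bad} if it has a KKT pair $(z^*,\omega^*)$ such that, for every $\delta\in(0,1)$, there are $z$, $\omega$ and $v\in\partial L_\omega(z)$ with
\begin{equation}\label{bad}
\|z-z^*\|+|G(z)-G(z^*)|+\|\omega-\omega^*\|<\delta,\qquad
\|v\|+\|\Phi(z)-b\|<\delta\|\omega-\omega^*\|.
\end{equation}
If $b$ is not bad, each of its KKT pairs satisfies \eqref{EB} with $C=1/\delta$ for some $\delta$. The bad set is definable by (O1), and we let $\mathcal N$ be its closure. By (O4), it suffices to show that the bad set contains no open ball. Suppose that it contains a ball $U$.

\paragraph{Step 1: a family of counterexamples.} By (O3), we can choose $z^*(b)$ and $\omega^*(b)$ definably in $b\in U$, and then $z,\omega,v$ satisfying \eqref{bad} definably in $(b,\delta)$. Put $p(b)=G(z^*(b))$ and $e=\Phi(z)-b$.

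For fixed $b$, the function $\delta\mapsto\|\omega-\omega^*\|$ is positive and tends to $0$ with $\delta$. By (O2) it is continuous and strictly increasing near $0$, so we can use its value $t$ as the parameter. Then $z,\omega,v,e$ are definable functions of $(b,t)$ for $0<t<\tau(b)$, with $\tau$ definable. For each $b$, as $t\downarrow0$,
\begin{equation}\label{asym}
\|\omega-\omega^*\|=t,\qquad v=o(t),\qquad e=o(t),\qquad z\to z^*,\qquad G(z)\to p(b).
\end{equation}

By \eqref{subdiff}, $v-\Phi'(z)^*\omega\in\partial G(z)$. Using (O4) and Lemmas~\ref{lem:chain} and~\ref{lem:family}(i), we shrink the domain to a set $U\times(0,\tau)$, with $\tau$ constant, on which all these functions and $G\circ z$ are $C^1$ and
\[
d(G\circ z)=\ip{v-\Phi'(z)^*\omega}{dz}=\ip v{dz}-\ip\omega{db+de}.
\]
The second equality uses $\Phi(z)=b+e$. Define
\[
q(b,t)=L_{\omega^*}(z)-L_{\omega^*}(z^*)=G(z)-p(b)+\ip{\omega^*}e .
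\]
Then
\begin{equation}\label{dq}
dq=\ip v{dz}-\ip{\omega+\nabla p}{db}-\ip{\omega-\omega^*}{de}+\ip e{d\omega^*}.
\end{equation}

\paragraph{Step 2: integration in $t$.} Fix $b$. By \eqref{dq},
\[
\partial_tq=\ip v{\partial_tz}-\ip{\omega-\omega^*}{\partial_te}.
\]
For small $t$, both $\|v\|$ and $\|\omega-\omega^*\|$ are at most $t$ on $(0,t)$. By (O2), every coordinate of $z$ and of $e$ is monotone there. Since $q\to0$ as $t\downarrow0$, integration gives
\[
|q(b,t)|\le t\,\big(\|z(b,t)-z^*(b)\|_1+\|e(b,t)\|_1\big)=o(t).
\]

\paragraph{Step 3: differentiation in $b$.} Apply Lemma~\ref{lem:family}(ii) to $q/t$ and to the coordinates of $z-z^*$ and of $e$. It gives a point $b\in U$ at which, as $t\downarrow0$,
\[
\nabla_bq=o(t),\qquad\partial_bz=O(1),\qquad\partial_be=o(1).
\]
By \eqref{dq},
\[
\omega+\nabla p=-\nabla_bq+(\partial_bz)^*v-(\partial_be)^*(\omega-\omega^*)+(\partial_b\omega^*)^*e .
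\]
By \eqref{asym}, each term on the right is $o(t)$. Letting $t\downarrow0$ gives $\nabla p(b)=-\omega^*(b)$. The same identity now reads $\omega-\omega^*=o(t)$, which contradicts $\|\omega-\omega^*\|=t$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

(i) Let $(z,\omega)$ be $\mL$-close to $(z^*,\omega^*)$, so that $z$ is $G$-close to $z^*$. Put $R=R(z,\omega)$ and $e=\Phi(z)-b$. We may assume $R\le1$. By \eqref{subdiff} and \eqref{EB},
\[
\dist(0,\partial L_{\omega^*}(z))\le R+\|\Phi'(z)\|\,\|\omega-\omega^*\|\le CR .
\]
Since $1/\theta\le2$, it follows that
\[
\mL(z,\omega)-\mL(z^*,\omega^*)=L_{\omega^*}(z)-L_{\omega^*}(z^*)+\ip{\omega-\omega^*}e+\tfrac\beta2\|e\|^2\le CR^{1/\theta}.
\]
Finally, $R\le C\dist(0,\partial\mL(z,\omega))$.

(ii) Part (i) gives the inequality $\le$. For a rational $\theta\in[1/2,1)$, let $\mathcal N_\theta$ be the set of $b\notin\mathcal N$ having a KKT pair at which $\mL$ has exponent $\theta$ and $L_{\omega^*}$ does not. This set is definable. It suffices to show that it is thin, because the inequality $\ge$ holds outside the countable union of $\mathcal N$ and the sets $\mathcal N_\theta$.

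Suppose that $\mathcal N_\theta$ contains a ball $U$. Choose such pairs $(z^*(b),\omega^*(b))$ definably, and put $p(b)=G(z^*(b))$. At feasible points, \eqref{EB} and the exponent of $\mL$ give constants $C$ and $\varepsilon>0$ such that
\begin{equation}\label{uniform}
\|\omega-\omega^*(b)\|\le C\|v\|,\qquad G(z)-p(b)\le C\|v\|^{1/\theta}
\end{equation}
whenever $\Phi(z)=b$, $v\in\partial L_\omega(z)$, and $(z,G(z),\omega)$ is within $\varepsilon$ of $(z^*(b),p(b),\omega^*(b))$. Choose $C$ and $\varepsilon$ definably in $b$.

By (O4), after shrinking $U$ we may take $C$ and $\varepsilon$ constant, $z^*,\omega^*,p$ of class $C^1$, and the Jacobian of $\omega^*$ of constant rank. Apply Lemma~\ref{lem:chain} with $\xi=-\Phi'(z^*)^*\omega^*$. Since $\Phi(z^*(b))=b$, we may also assume that $\nabla p=-\omega^*$ on $U$.

Fix $b_0\in U$, and put $z_0=z^*(b_0)$, $\omega_0=\omega^*(b_0)$ and $\pi(b)=p(b)+\ip{\omega_0}b$. The function $\pi$ is $C^2$, with $\nabla\pi=\omega_0-\omega^*$. By the constant rank theorem, the level set $\{\omega^*=\omega_0\}$ is a connected $C^1$ manifold near $b_0$, and the distance from a nearby point $b$ to it is at most $C\|\omega^*(b)-\omega_0\|$. On this manifold $\nabla\pi=0$, and hence $\pi=\pi(b_0)$. Taylor's formula gives
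\begin{equation}\label{pi}
\pi(b)-\pi(b_0)\le C\|\omega^*(b)-\omega_0\|^2\quad\text{for $b$ near $b_0$}.
\end{equation}

Now let $z$ be $G$-close to $z_0$, and let $v\in\partial L_{\omega_0}(z)$ with $\|v\|\le1$. Put $b=\Phi(z)$, which is close to $b_0$. By continuity of $z^*$, $p$ and $\omega^*$, inequalities \eqref{uniform} apply with this $b$ and with $\omega=\omega_0$. Together with \eqref{pi}, they give
\[
L_{\omega_0}(z)-L_{\omega_0}(z_0)=\big(G(z)-p(b)\big)+\big(\pi(b)-\pi(b_0)\big)\le C\|v\|^{1/\theta}+C\|v\|^2 .
\]
Thus $L_{\omega_0}$ has exponent $\theta$ at $z_0$, contrary to the choice of the pair.

(iii) Here $L_{\omega^*}$ is a separable sum and $(x^*,y^*)$ is a critical point of it. Apply (ii) and Lemma~\ref{lem:sep}. \qed

\subsection{Proof of Proposition~\ref{prop:elim}}

We have $\partial\Psi(x)=\partial F(x)+\Phi_0'(x)^*\omega(x)$. At the point $(x,y(x),\omega(x))$, therefore, $\mL=\Psi(x)$ and $R=\dist(0,\partial\Psi(x))$. Every KKT pair has this form. This proves the bijection, and shows that exponents pass from $\mL$ to $\Psi$.

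Conversely, let $(x,y,\omega)$ be near a critical point of $\mL$, with residual $R\le1$. Then $\|y-y(x)\|\le CR$ and $\|\nabla h(y)+\mB^*\omega\|\le R$. Hence $\|\omega-\omega(x)\|\le CR$ and $\dist(0,\partial\Psi(x))\le CR$. Moreover,
\[
\mL(x,y,\omega)-\Psi(x)=h(y)-h(y(x))+\ip{\mB^*\omega}{y-y(x)}+\tfrac\beta2\|\mB(y-y(x))\|^2=O(R^2).
\]
So every exponent $\theta\ge1/2$ passes from $\Psi$ to $\mL$. \qed

\subsection{Proof of Proposition~\ref{prop:T}}

Closure under separable sums follows from Lemma~\ref{lem:sep}. An invertible linear change of variables maps linear functions to linear functions and preserves \eqref{KL}.

(i) Adding a linear function preserves the class, so it suffices to prove \eqref{KL} for a piecewise quadratic $f$ at a point $\bar z$. Let $P$ be a piece whose closure contains $\bar z$, and let $f_P$ be the corresponding polynomial on the affine hull of $P$. If $f_P(\bar z)\ne f(\bar z)$, no point of $P$ is $f$-close to $\bar z$. Otherwise, we claim that
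\[
f_P(z)-f_P(\bar z)\le C\|\nabla f_P(z)\|^2\quad\text{near }\bar z .
\]
This is clear if $\nabla f_P(\bar z)\ne0$. If $\nabla f_P(\bar z)=0$, it follows from $\ip u{Su}\le\|S^\dagger\|\,\|Su\|^2$, where $S$ is the Hessian and $S^\dagger$ is its pseudoinverse.

A Fr\'echet subgradient of $f$ at $z\in P$ projects onto $\nabla f_P(z)$. So \eqref{KL} holds with $\theta=1/2$ for Fr\'echet subgradients, and passes to their limits.

(ii) Put $f(t)=\phi(|t|)-at$ and fix $\bar t$. On a short closed interval on either side of $\bar t$, the function $f$ is concave. If $f$ jumps at $\bar t$ on that side, the other points of the interval are not $f$-close to $\bar t$. Otherwise, let $\lambda\in(-\infty,+\infty]$ be the derivative of $f$ at $\bar t$ in the direction of the interval. If $\lambda\le0$, then $f\le f(\bar t)$ on the interval. If $\lambda>0$, the slopes in this direction at nearby points tend to $\lambda$, so the subgradients there are bounded away from zero. In each case \eqref{KL} holds.

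(iii) Put $g=\psi\circ\sigma$, and fix a matrix $A$ and a point $\bar X\in\dom g$. Let $X$ be $g$-close to $\bar X$, and let $\Xi\in\partial g(X)$ with $\delta=\|\Xi-A\|$ small. By the Lewis--Sendov formula \cite{LS}, there are orthogonal matrices $U,V$ and a vector $\xi\in\partial\psi(\sigma(X))$ with
\[
X=U\Diag(\sigma(X))V^T,\qquad\Xi=U\Diag(\xi)V^T .
\]
The map $\sigma$ is $1$-Lipschitz, so some signed permutation $a$ of $\sigma(A)$ satisfies $\|\xi-a\|\le\delta$. Put $A'=U\Diag(a)V^T$. Then $\|A'-A\|\le2\delta$.

Both $A$ and $A'$ lie on the compact smooth manifold of matrices with singular values $\sigma(A)$. Its tangent vectors at $A'$ are $K_1A'+A'K_2$, with $K_1,K_2$ skew-symmetric. The matrix $X$ is orthogonal to them, because $XA'^T$ and $A'^TX$ are symmetric. On a compact smooth manifold, the normal component of a chord is at most a constant times its squared length. Hence
\begin{equation}\label{orbit}
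\ip AX=\ip{A'}X+O(\delta^2)=\ip a{\sigma(X)}+O(\delta^2).
\end{equation}

There are only finitely many possible vectors $a$. For $X$ close enough to $\bar X$ and $\delta$ small enough, \eqref{orbit} therefore forces $\ip a{\sigma(\bar X)}=\ip A{\bar X}$. Writing $\psi_a=\psi-\ip a\cdot$, we obtain
\[
\big(g(X)-\ip AX\big)-\big(g(\bar X)-\ip A{\bar X}\big)=\psi_a(\sigma(X))-\psi_a(\sigma(\bar X))+O(\delta^2).
\]
The right side is at most $C\delta^2$, because $\psi\in\mT$ and $\xi-a\in\partial\psi_a(\sigma(X))$. \qed

\subsection{Proofs of Proposition~\ref{prop:rate} and Theorem~\ref{thm:rate}}

Put $E_k=f(w^k)-f(w^*)+\rho d_k^2$. By \eqref{dec}, $E_{k+1}+(1-\rho)d_{k+1}^2\le E_k$, so $E_k$ eventually decreases to $0$. If it reaches $0$, the sequence $w^k$ is eventually constant. Otherwise, \eqref{KL} and \eqref{rel} give $E_{k+1}\le C(d_{k+1}+d_k)^{1/\theta}$ for large $k$. Hence
\[
E_{k+1}^{2\theta}\le C(E_{k-1}-E_{k+1}).
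\]
If $\theta=1/2$, then $E_k$ and $d_k$ decay geometrically, and so does $\|w^k-w^*\|\le C\sum_{j\ge k}d_j$.

Let $\theta>1/2$. Treating the cases $E_{k+1}\ge E_{k-1}/2$ and $E_{k+1}<E_{k-1}/2$ separately shows that $E_{k+1}^{1-2\theta}-E_{k-1}^{1-2\theta}$ is bounded below by a positive constant. Thus $E_k=O(k^{-1/(2\theta-1)})$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=k+1}^{2k}d_j\le C\sqrt{kE_k}=O\big(k^{-(1-\theta)/(2\theta-1)}\big).
\]
Summing over dyadic ranges proves Proposition~\ref{prop:rate}.

For Theorem~\ref{thm:rate}(i), inequalities \eqref{EB} and \eqref{rel} give $\|\omega^{k+1}-\omega^*\|\le C(d_{k+1}+d_k)$ for large $k$, and $d_k$ is summable. Part (ii) follows from Theorem~\ref{thm:exp}(i) and Proposition~\ref{prop:rate}. In part (iii), $L_{\omega^*}$ has exponent $1/2$ by Lemma~\ref{lem:sep}. \qed

\subsection{Proofs of Theorem~\ref{thm:quad} and Corollary~\ref{cor:NMF}}

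Work in the semialgebraic structure, with $G(x,y)=F(x)+\frac12\|y\|^2$, $\Phi(x,y)=\Phi_0(x)+y$ and $b=D$. For every $\omega$, the function $L_\omega$ is piecewise quadratic, so it has exponent $1/2$ everywhere by Proposition~\ref{prop:T}(i). Theorem~\ref{thm:exp}(i) and Proposition~\ref{prop:elim} now prove Theorem~\ref{thm:quad}. For NMF, take $\Phi_0(W,H)=WH$, and let $F$ be the regularizer plus the indicator of the nonnegative orthant.

For Corollary~\ref{cor:NMF}(i), apply Proposition~\ref{prop:elim} to the splitting $H-Y=0$. Its reduced function $\Psi$ is the objective of \eqref{NMF}, so its augmented Lagrangian has exponent $1/2$ at every critical point. Proposition~\ref{prop:rate} gives the rate.

In (ii), the objective is coercive and semialgebraic, and its smooth part has a Lipschitz gradient on bounded sets. It is strongly convex in each block, with modulus at least $2\min\{c_1,c_2\}$. Under these conditions, PALM \cite{BST} and exact cyclic block minimization \cite{XY} generate sequences of finite length that converge to a critical point. They satisfy \eqref{dec} and \eqref{rel} with $\rho=0$ and with $d_k$ a multiple of the step length. Proposition~\ref{prop:rate} applies again. \qed

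\subsection{Proof of Theorem~\ref{thm:worst}}

For each model we construct a curve of feasible points, starting at a global minimizer at $t=0$, such that for small $t>0$
\begin{equation}\label{curve}
\text{the objective gap is }O\big(t^{2^{\nu+1}}\big)\quad\text{and}\quad\text{the distance to the minimizers is at least }t/C .
\end{equation}
By Lemma~\ref{lem:growth}, every exponent $\theta$ at the starting point then satisfies $(1-\theta)2^{\nu+1}\le1$.

\paragraph{A degenerate matrix equation.} Index the coordinates of $\R^{\nu+2}$ by $0,\dots,\nu+1$. Let
\[
\gamma(t)=\big(1,t,t^2,t^4,\dots,t^{2^\nu}\big),
\]
and let $\hat\gamma(t)$ be $\gamma(t)$ with its last coordinate replaced by $0$. Let $\mathcal S$ be the linear span of the matrices $\gamma(t)\gamma(t)^T$ for $t\in\R$. Every $S\in\mathcal S$ satisfies
\begin{equation}\label{chain}
S_{ii}=S_{0,i+1},\qquad i=1,\dots,\nu .
\end{equation}
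Choose unit vectors $a_1,\dots,a_J$, each a multiple of some $\gamma(t)$, such that the matrices $a_ja_j^T$ form a basis of $\mathcal S$. Then $2\le J\le(\nu+2)^2$. Put $M_0=\gamma(0)\gamma(0)^T+\sum_ja_ja_j^T$. We need two facts.

\begin{itemize}
\item[(A)] \emph{Suppose that $S\succeq0$, $S_{\nu+1,\nu+1}=0$ and $S+\sum_js_ja_ja_j^T=M_0$ for some real numbers $s_j$. Then $S_{11}=0$.}

Indeed, $S\in\mathcal S$. If $S_{i+1,i+1}=0$ with $1\le i\le\nu$, then $S_{0,i+1}=0$ because $S\succeq0$, and so $S_{ii}=0$ by \eqref{chain}. Descend from $i=\nu$ to $i=1$.

\item[(B)] \emph{There are polynomials $s_j$ with $s_j(0)=1$ such that}
\[
\hat\gamma(t)\hat\gamma(t)^T+\sum_js_j(t)a_ja_j^T=M_0+O\big(t^{2^\nu}\big).
\]
Take for $s_j(t)$ the coordinates of $M_0-\gamma(t)\gamma(t)^T\in\mathcal S$ in the chosen basis.
\end{itemize}

\paragraph{Proof of (i).} Let $A_1=\Diag(1,\dots,1,0)$, let $A_2$ have rows $a_j^T$, and let $D=M_0+I$. Up to a constant, the objective equals
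\[
\big(\|X\|_*-\tr(A_1X)\big)+\sum_j\big(\|Y_j\|-\ip{a_j}{Y_j}\big)+\tfrac12\|M_0-A_1X-YA_2\|^2 .
\]
All three terms are nonnegative. Take $X(t)=\hat\gamma(t)\hat\gamma(t)^T$ and $Y_j(t)=s_j(t)a_j$. For small $t$, the first two terms vanish and the third is $O(t^{2^{\nu+1}})$ by (B). In particular, all three terms vanish at $t=0$, and hence at every minimizer.

At a minimizer, $\tr(A_1X)=\|X\|_*\ge\|A_1X\|_*$. This forces $S=A_1X$ to be symmetric positive semidefinite, and its last row is zero. Each $Y_j$ is a multiple of $a_j$. Thus (A) applies and gives $X_{01}=S_{01}=0$. Since $X(t)_{01}=t$, this proves \eqref{curve}.

\paragraph{Proof of (ii).} Put $c=2\sqrt{c_1c_2}$. After rescaling $W$ and $H$ by reciprocal constants, we may assume $c_1=c_2=c/2$. If $D=M+cI$, the objective of \eqref{NMF} equals, up to a constant,
\begin{equation}\label{sym}
\tfrac12\|M-WH\|^2+\tfrac c2\|W-H^T\|^2 .
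\end{equation}

Let $V_0=\{x\in\R^{\nu+2}:x_{\nu+1}=0\}$, and let $V_j=\R a_j$ for $1\le j\le J$. Let $\Pi_j$ be the orthogonal projector onto $V_j^\perp$. For $u=(u_0,\dots,u_J)\in\R^{J+1}$ and $x\in\R^{\nu+2}$, let $T(u,x)$ be the vector with the $(J+1)(2\nu+5)$ entries
\[
u_j\qquad\text{and}\qquad2\sum_{l\ne j}u_l\pm(\Pi_jx)_i,\qquad0\le j\le J,\quad0\le i\le\nu+1 .
\]
The linear map $T$ is injective, because $V_1\cap V_2=\{0\}$. With $e_0,\dots,e_J$ the standard basis of $\R^{J+1}$, it has two further properties:
\begin{itemize}
\item if $x\in V_j$ and $\|x\|\le2$, then $T(e_j,x)\ge0$;
\item if $T(u,x)\ge0$ and $u$ is a multiple of $e_j$, then $x\in V_j$. In particular, $u=0$ forces $x=0$.
\end{itemize}

Let $Q(t)$ be the matrix with the $r=2(J+1)$ columns
\[
\tfrac1{\sqrt2}\big(e_0,\pm\hat\gamma(t)\big)\qquad\text{and}\qquad\tfrac1{\sqrt2}\Big(e_j,\pm\sqrt{s_j(t)}\,a_j\Big),\quad1\le j\le J .
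\]
For small $t$, the matrix $W(t)=TQ(t)$ is nonnegative. By (B),
\[
Q(t)Q(t)^T=\begin{pmatrix}I&0\\0&M_0\end{pmatrix}+O\big(t^{2^\nu}\big).
\]
Set $M=W(0)W(0)^T$ and $D=M+cI$. Then $D\ge0$, its order is $O(\nu^3)$, and $r=O(\nu^2)$. Along the curve $(W(t),W(t)^T)$, the function \eqref{sym} is $O(t^{2^{\nu+1}})$ and vanishes at $t=0$.

Now let $(W,H)$ be any global minimizer. Then $H=W^T$ and $WW^T=M$, so the columns of $W$ lie in the range of $T$. Write $W=TQ$. By injectivity, $QQ^T=Q(0)Q(0)^T$.

Every column $(u,x)$ of $Q$ has $u\ge0$, and the sum of $uu^T$ over the columns is $I$. Hence each $u$ has at most one nonzero entry, and $x$ lies in the corresponding space $V_j$, or is zero if $u=0$. The sum of $xx^T$ over the columns is $M_0$. We can therefore apply (A), with $S$ the sum of $xx^T$ over the columns with $u_0>0$. It shows that $u_0x_1=0$ in every column of $Q$.

The first column of $Q(t)$ has $u_0=1/\sqrt2$ and $x_1=t/\sqrt2$. So $\|Q(t)-Q\|\ge t/\sqrt2$ for small $t>0$. Since $T$ is injective, $\|W(t)-W\|\ge t/C$ with $C$ independent of the minimizer. This proves \eqref{curve}. \qed

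\end{document}
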